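\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}

\begin{document}
\sloppy

\title{The Deterministic Capacity of Reciprocal 4-Node Relay Networks: A Short Proof by Cycle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zewail, Nafie, Mohasseb and El Gamal determined the capacity region of the linear deterministic network in which four nodes, with reciprocal channels and no direct links, exchange private messages through one relay. We give a short, self-contained proof of their theorem. The bits to be sent are the arcs of a directed graph, and an XOR code saves one channel level for each cycle in an arc-disjoint family. On four nodes, repeatedly removing a shortest cycle, with ties resolved in favor of the weaker nodes, saves enough levels to meet all the bounds at once. No bit takes a detour, and the converse is a counting argument.
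\end{abstract}

\section{Introduction}
The deterministic model of Avestimehr, Diggavi and Tse \cite{adt} represents a wireless link by a number of noiseless binary levels. In this model, the multi-pair bidirectional relay network meets the cut-set bound with a relay that only reorders the sums it receives \cite{multipair}. Richer message patterns need more. Mokhtar \emph{et al.}\ \cite{mokhtar} introduced a one-sided genie bound, and met it by sending some bits on detours through other nodes. Chaaban and Sezgin \cite{ychannel} found the capacity region of the three-user Y-channel by combining bidirectional, cyclic and unidirectional communication.

Zewail, Nafie, Mohasseb and El Gamal \cite{zewail} settled the case of four nodes with reciprocal channels. They first pair bits that travel in opposite directions, and derive four extra families of inequalities under which this suffices. If some of these fail, they select the most violated one and apply one of two detour schemes. All the original and extra inequalities must then be checked again for the modified rates. Their later paper \cite{zewail2} extends this method to non-reciprocal channels and relay messages.

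Coding over cycles is a known alternative. Neely, Saber Tehrani and Zhang \cite{neely} used it for the downlink of a relay, and proved it optimal for three users who all hear the same broadcast. Yu and Neely \cite{yu} proved it optimal for unicast index coding on planar graphs, using the Lucchesi--Younger theorem \cite{ly}. Chaaban and Sezgin \cite{cyclic} applied it to the MIMO Y-channel, serving shorter cycles first, in a setting where all users share the same subchannels. We take the cycle code, and the idea of serving short cycles first, from this line of work.

This paper gives a simpler proof of the full theorem of \cite{zewail}. The obstacle to using cycles is that the gains are unequal, so a single family of cycles must be optimal for several nested sets of nodes simultaneously. Applying the planar theorem to each set separately does not give such a family. Our contribution is Lemma~\ref{lem:pack}, which shows in two short steps that a greedy rule does. It replaces the extra inequalities, both detour schemes and the rechecking. No result of the papers above is used in the proof.

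Section II gives the model and the theorem. Section III proves achievability and Section IV the converse. Section V contains two examples, and Section VI concludes. Lemma~\ref{lem:pack} is proved in the Appendix.

\section{Main Result}
The nodes form the set $V=\{1,2,3,4\}$ and communicate only through a relay. Node $i$ has the same integer gain $n_i\ge0$ in both directions, and the labels are chosen so that $n_1\ge n_2\ge n_3\ge n_4$. We number the uplink levels from the least significant one at the relay, and the downlink levels from the most significant one. Node $i$ then has access to levels $1,\dots,n_i$ in each direction. At time $t$ it sends $X_i(t)\in\mathbb F_2^{n_1}$, which is zero beyond level $n_i$, and the relay receives
\[
Y(t)=X_1(t)\oplus X_2(t)\oplus X_3(t)\oplus X_4(t).
\]
The relay sends $X_0(t)\in\mathbb F_2^{n_1}$, and node $i$ receives its first $n_i$ entries, denoted $Y_i(t)$.

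In a code of length $N$, node $i$ has a message for each $j\ne i$, uniform on $M_{ij}$ values, and the twelve messages are independent. A node's input may depend on its own messages and its past outputs. The relay's input depends on its past outputs. (It may also be allowed to depend on $Y(t)$, as when a downlink phase follows each uplink phase. The proof covers both conventions.) Each node decodes from its outputs and its own messages. A tuple $(R_{ij})$ is achievable if there are codes with vanishing error probability and $\liminf N^{-1}\log_2M_{ij}\ge R_{ij}$. The capacity region is the closure of the set of achievable tuples.

For $P,Q\subseteq V$, let $R(P,Q)$ be the sum of $R_{ij}$ over $i\in P$ and $j\in Q$ with $i\ne j$. Put $S_k=\{k,\dots,4\}$, $S_k^c=V\setminus S_k$, and
\[
\mu_k=\max_{\prec}\sum_{i,j\in S_k:\ i\prec j}R_{ij},
\]
where $\prec$ ranges over the linear orders of $S_k$.

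\begin{thm}[\cite{zewail}]\label{thm:main}
The capacity region of the reciprocal four-node network is the set of nonnegative real tuples such that, for $k=1,2,3,4$,
\begin{align}
R(S_k^c,S_k)+\mu_k&\le n_k,\label{DL}\\
R(S_k,S_k^c)+\mu_k&\le n_k.\label{UL}
\end{align}
\end{thm}

These are exactly the thirteen inequalities of \cite{zewail}. To see this, write $m_{ij}=\max(R_{ij},R_{ji})$ and group the orders of $S_2$ by their last node. For $k=4,3,2$, condition (\ref{DL}) becomes the five inequalities
\begin{align*}
R_{14}+R_{24}+R_{34}&\le n_4,\\
R_{13}+R_{23}+R_{14}+R_{24}+m_{34}&\le n_3,\\
R_{12}+R_{13}+R_{14}+R_{ba}+R_{ca}+m_{bc}&\le n_2,
\end{align*}
where $\{a,b,c\}=\{2,3,4\}$. Condition (\ref{UL}) gives the same five with each $R_{ij}$ replaced by $R_{ji}$. For $k=1$ both conditions say $\mu_1\le n_1$. Grouping the orders of $V$ by their first two and last two nodes turns this into
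\[
\max\{R(P,Q),R(Q,P)\}+m_{ab}+m_{cd}\le n_1
\]
for the three splits of $V$ into pairs $P=\{a,b\}$, $Q=\{c,d\}$.

\section{Achievability}
Suppose first that the rates are integers. Let $G$ be the directed multigraph on $V$ with $R_{ij}$ arcs from $i$ to $j$, one for each bit, and let $G_k$ be its subgraph induced by $S_k$. Cycles are directed and repeat no vertex, so they have length 2, 3 or 4. The \emph{leader} of a cycle is its node of smallest index. A \emph{packing} is a family of arc-disjoint cycles.

Let $\tau(H)$ be the least number of arcs whose deletion makes a multigraph $H$ acyclic. A graph is acyclic exactly when all its arcs point forward in some order of its vertices. Hence $\mu_k=R(S_k,S_k)-\tau(G_k)$, and (\ref{DL}) and (\ref{UL}) together read
\begin{equation}\label{tau}
\max\{R(V,S_k),R(S_k,V)\}-\tau(G_k)\le n_k.
\end{equation}

\subsection{The Cycle Scheme}
Fix a packing, and let $\nu_k$ be the number of its cycles that lie in $G_k$. Each node is given one uplink level for each arc leaving it and one downlink level for each arc entering it, except that it gets no levels for the packed cycles that it leads. In each direction the levels $1,2,\dots$ are handed out consecutively, first to node 4 and then to nodes 3, 2 and 1.

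The bit of an arc outside the packing is sent on its uplink level, and the relay copies it to its downlink level. Now consider a packed cycle
\[
v_0\to v_1\to\dots\to v_{g-1}\to v_0
\]
with leader $v_0$, and let $x_r$ be the bit that $v_r$ has for its successor. Each of $v_1,\dots,v_{g-1}$ owns one level in each direction for this cycle.

\subsubsection{Uplink}
For $1\le r<g$, node $v_r$ sends $x_r$ on its level, and the leader sends $x_0$ on that same level. The relay obtains $y_r=x_0\oplus x_r$. It sets $y_0=0$.

\subsubsection{Downlink}
On the level of $v_r$ the relay sends
\[
z_r=y_{r-1}\oplus y_r=x_{r-1}\oplus x_r .
\]
Node $v_r$ recovers $x_{r-1}=z_r\oplus x_r$. The leader recovers $x_{g-1}=x_0\oplus z_1\oplus\dots\oplus z_{g-1}$.

\begin{lemm}\label{lem:code}
The scheme delivers every bit without error, in one use of the uplink and one of the downlink, provided that for all $k$
\begin{equation}\label{nu}
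\max\{R(V,S_k),R(S_k,V)\}-\nu_k\le n_k.
\end{equation}
\end{lemm}
\begin{proof}
We only need to check that each node has access to the levels it uses. A cycle has its leader in $S_k$ exactly when it lies in $G_k$. So the nodes of $S_k$ own the first $R(S_k,V)-\nu_k$ uplink levels and the first $R(V,S_k)-\nu_k$ downlink levels. By (\ref{nu}), node $k$ has access to all of these, including its own. A leader has the largest gain on its cycle, so it also has access to the levels of the other nodes on that cycle.
\end{proof}

\subsection{The Choice of Cycles}
Build the packing by the following rule. While the remaining graph has a cycle, remove the arcs of a shortest one. Among the shortest cycles, take one whose leader has the largest index.

\begin{lemm}\label{lem:pack}
For every loopless directed multigraph $G$ on $\{1,2,3,4\}$, this rule gives a packing with $\nu_k\ge\tau(G_k)$ for all $k$.
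\end{lemm}
\begin{proof}
See the Appendix.
\end{proof}

For this packing, (\ref{tau}) implies (\ref{nu}). Thus the scheme serves every integer tuple in the region.

Now let $(R_{ij})$ be any real tuple in the region. A block of $T$ channel uses is one use of the network with gains $Tn_i$, if level $\ell$ at time $t$ is renamed level $(\ell-1)T+t$. The left sides of (\ref{DL}) and (\ref{UL}) are homogeneous and nondecreasing in the rates, so the integers $\lfloor TR_{ij}\rfloor$ satisfy them for these gains. Run the scheme $L$ times in $L+1$ blocks, with the downlink one block behind the uplink. The resulting rates are
\[
\frac{L}{L+1}\cdot\frac{\lfloor TR_{ij}\rfloor}{T},
\]
and they tend to $R_{ij}$ as $L,T\to\infty$. This proves achievability.

\section{Upper Bound by a One-Sided Genie}
The converse uses the genie idea of \cite{mokhtar,zewail}, which parallels the acyclic subgraph bound of index coding \cite{bbjk}. We put it in counting form, and allow the encoders to use their past outputs.

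Fix a code, an index $k$ and an order $\prec$ on $S=S_k$. For each direction we choose a set $A$ of ordered pairs, identified with their messages, and a string $Z$ of $Nn_k$ bits. We show that, whenever all nodes decode correctly, $Z$ and the messages outside $A$ determine the messages in $A$. For each value of the messages outside $A$, at most $2^{Nn_k}$ values of those in $A$ can then lead to correct decoding. The error probability $P_e$ therefore satisfies
\[
1-P_e\le 2^{Nn_k}\Big/\prod_{(i,j)\in A}M_{ij},
\]
and every achievable tuple obeys
\begin{equation}\label{count}
\sum_{(i,j)\in A}R_{ij}\le n_k.
\end{equation}

\subsection{The Downlink Bound}
Let $A$ consist of the pairs in $S^c\times S$ and the pairs $(i,j)$ in $S$ with $i\prec j$. Let $Z$ be the first $n_k$ levels of $X_0(1),\dots,X_0(N)$. It contains the outputs of every node in $S$.

Visit the nodes of $S$ from last to first in the order $\prec$. On reaching node $i$, we know all the messages that it sends. Those for later nodes have already been decoded, and the others are outside $A$. So we can run its decoder. This recovers every message addressed to $S$, hence all of $A$. Maximizing (\ref{count}) over $\prec$ gives (\ref{DL}).

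\subsection{The Uplink Bound}
Let $A$ consist of the pairs in $S\times S^c$ and the pairs $(i,j)$ in $S$ with $i\prec j$. Let $Z$ be the first $n_k$ levels of $Y(1),\dots,Y(N)$. All messages sent by $S^c$ are outside $A$, so they are known.

We first reconstruct $Y(t)$ by induction on $t$. The vectors $Y(1),\dots,Y(t-1)$ determine the relay's inputs, and hence all the nodes' outputs, up to time $t-1$. They therefore determine $X_i(t)$ for $i\in S^c$. Only these nodes contribute to $Y(t)$ beyond level $n_k$, and the remaining levels are in $Z$.

We now know the outputs of all four nodes. Running the decoders of $S^c$ gives the messages from $S$ to $S^c$. Then we visit $S$ from last to first as before, and recover the rest of $A$. Maximizing (\ref{count}) over $\prec$ gives (\ref{UL}), which completes the proof of Theorem~\ref{thm:main}.

\section{Numerical Examples}
\subsubsection*{Example 1}
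Take the gains $(7,6,5,4)$ and the rates $R_{14}=R_{32}=R_{43}=2$ and $R_{21}=R_{24}=R_{31}=1$, with the others zero. In \cite{zewail} this tuple is handled by the second detour scheme. Our rule removes $2\to4\to3\to2$ and then $1\to4\to3\to1$. Write $a_{ij}$ and $b_{ij}$ for the bits on these two cycles, and $c_{ij}$ for the three remaining bits. The nine bits fit into seven levels:
\[
\begin{array}{c|c|c}
\text{Level}&\text{Relay receives}&\text{Relay sends}\\\hline
1&a_{24}\oplus a_{43}&a_{24}\oplus a_{43}\\
2&b_{14}\oplus b_{43}&b_{14}\oplus b_{43}\\
3&a_{24}\oplus a_{32}&c_{14}\\
4&b_{14}\oplus b_{31}&a_{43}\oplus a_{32}\\
5&c_{32}&b_{43}\oplus b_{31}\\
6&c_{21}&c_{32}\\
7&c_{14}&c_{21}
\end{array}
\]
For instance, node 2 finds $a_{32}$ by adding $a_{24}$ to downlink levels 1 and 4.

\subsubsection*{Example 2}
The tie-breaking matters. Take the gains $(4,3,3,3)$ and $R_{13}=R_{23}=R_{34}=R_{41}=R_{42}=1$, with the other rates zero. The two triangles share the arc $3\to4$, so either one alone is a maximum packing. The rule picks $2\to3\to4\to2$, and (\ref{nu}) holds. With $1\to3\to4\to1$ instead, nodes 2, 3 and 4 would need four uplink levels, although $n_2=3$.

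\section{Conclusions}
The capacity region of the reciprocal four-node relay network follows from one cycle code and one greedy rule. The relay adds pairs of received bits, rather than only reordering them as in \cite{zewail}. In return, no node forwards another node's bits, and the encoders never use their received signals.

We have not treated the non-reciprocal networks with relay messages of \cite{zewail2}, or networks with more nodes. Step 1 of the Appendix fails on five vertices. Adding the paths $y\to p\to x$ and $z\to q\to y$ to a triangle $x\to y\to z\to x$ gives a graph with $\tau=2$ that becomes acyclic when this triangle is removed.

\section*{Appendix: Proof of Lemma~\ref{lem:pack}}
Write $H-C$ for $H$ with the arcs of $C$ removed.

\subsubsection*{Step 1}
\emph{If $C$ is a shortest cycle of a loopless directed multigraph $H$ on at most four vertices, then}
\begin{equation}\label{drop}
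\tau(H)\le\tau(H-C)+1.
\end{equation}

Let $g$ be the length of $C$. Delete $\tau(H-C)$ arcs from $H-C$ to make it acyclic. Then put back arcs of $C$, one at a time, until no further one can be added without creating a cycle. Call the resulting acyclic graph $D$. It suffices to show that at most one arc of $C$ is missing from $D$.

Give the vertices distinct positions $\pi(v)\in\{1,2,3,4\}$ that increase along every arc of $D$. If an arc $u\to v$ of $C$ is missing, then $D$ contains a path from $v$ to $u$. This path and the arc form a cycle of $H$, so the path has at least $g-1$ arcs. Hence
\[
\pi(u)-\pi(v)\ge g-1 .
\]
Suppose that two arcs of $C$ are missing.
\begin{itemize}
\item If $g=2$, they are $u\to v\to u$, and $\pi(u)>\pi(v)>\pi(u)$.
\item If $g=3$, they are consecutive, say $u\to v\to w$, and $\pi(u)-\pi(w)\ge4$.
\item If $g=4$, both leave the vertex in position 4.
\end{itemize}
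Each case is impossible, so (\ref{drop}) holds.

\subsubsection*{Step 2}
We prove the lemma by induction on the number of arcs. If $G$ is acyclic, then every $\tau(G_k)$ is zero. Otherwise let $C$ be the first cycle chosen, and put $G'=G-C$. By induction, the cycles chosen later include $\nu_k'\ge\tau(G_k')$ cycles in $G_k'$. Fix $k$.

If $C$ lies in $G_k$, it is a shortest cycle of $G_k$, and (\ref{drop}) gives
\[
\nu_k=\nu_k'+1\ge\tau(G_k')+1\ge\tau(G_k).
\]

If $C$ does not lie in $G_k$ and has length 2, then neither of its arcs is in $G_k$. So $G_k=G_k'$ and $\nu_k=\nu_k'\ge\tau(G_k)$.

If $C$ does not lie in $G_k$ and has length at least 3, then $k\ge2$, so $G_k$ has at most three vertices. A cycle of $G_k$ would be no longer than $C$ and would have a leader of larger index, contrary to the choice of $C$. So $\tau(G_k)=0\le\nu_k$. \hfill$\square$

\end{document}
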